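\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Faster Generalized Eigenvector Computation and Canonical Correlation Analysis via Sampling at the Spectral Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the top-$k$ generalized eigenvector problem and canonical correlation analysis (CCA). \citet{ge} solved both with $\Ot(k/\rho)$ matrix-vector products and linear solves, where $\rho$ is the relative eigengap. Later work lowered this count to $\Ot(k/\sqrt\rho)$, which is nearly optimal for methods that see the matrices only through products. On an input of size $z$ these products cost $zk/\sqrt\rho$.

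We go below this cost when the matrices are given by data. Our running time is
$\Ot\big(k(z\sqrt{\eta_*}+\T+dk)\rho^{-1/2}\log(1/\epsilon)\big)$,
where $d$ is the dimension, $\T$ is the cost of a black box preconditioner, and $\eta_*\in[\rho,1]$ is a parameter to which the algorithm adapts. For two covariance matrices of $n$ samples, the factor $n/\sqrt\rho$ becomes $n+n^{3/4}d^{1/4}/\sqrt\rho$, for every spectrum and every condition number. The same holds for CCA with the absolute gap in the last term. If the eigenvalues do not accumulate near the $k$-th one, the term $n^{3/4}d^{1/4}$ improves further, to as little as $\sqrt{nd}$.

We obtain these bounds by reducing the problem to shifted linear systems and sampling rows according to their leverage scores in the shifted matrix.
\end{abstract}

\section{Introduction}

Canonical correlation analysis and generalized eigenvectors are standard tools for comparing two data sets. Take data matrices $X,Y$ with $n$ rows and set $S_{xx}=X^\top X/n$, $S_{yy}=Y^\top Y/n$ and $S_{xy}=X^\top Y/n$. The directions in which the data sets agree most and differ most solve
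\[
\max_{\phi,\psi}\frac{\phi^\top S_{xy}\psi}{\sqrt{\phi^\top S_{xx}\phi}\sqrt{\psi^\top S_{yy}\psi}}
\qquad\text{and}\qquad
\max_{v}\frac{v^\top S_{xx}v}{v^\top S_{yy}v}.
\]
Both problems, and their versions with $k$ directions, ask for the leading solutions of $Av=\lambda Bv$, with $A$ symmetric and $B$ positive definite.

The main theorem of \citet[Theorem 6]{ge} finds these solutions in $\Ot(\rho^{-1}\log(1/\epsilon))$ iterations. Each iteration multiplies $k$ vectors by $A$ and solves $k$ systems in $B$. \citet{lazy} and \citet{napi} replaced $\rho^{-1}$ by $\rho^{-1/2}$. Little more can be gained by counting products: even for $B=I$, every randomized algorithm needs $\Omega(k\rho^{-1/2}\log d)$ of them once $d$ is a large enough polynomial in $k/\rho$ \citep{sar}.

Covariance matrices offer more than products, since we can sample their rows. For $B=I$ this lowers the running time \citep{garber}. For CCA, the known bounds of this type carry a factor $n^{3/4}$ times the square root of a condition number, and \citet[Section 1.2]{lazy} observe that they are usually worse than the bounds they were meant to improve. Can sampling beat the cost of $\rho^{-1/2}$ passes over the data even when $B$ is badly conditioned?

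We show that it can. In our bounds, the terms that grow polynomially with $n$ depend on the condition number only through logarithms. For tall data the saving over earlier iterative methods is polynomial.

\subsection{Our Approach}

We maintain a subspace of dimension $\Ot(k)$ and a number $\mu$ such that $-\mu B\preceq A\preceq\mu B$ on its $B$-orthogonal complement. On that complement the matrices $(\mu+t)B\mp A$ are positive definite for all $t>0$. Solving $\Ot(k)$ such systems lets us lower $\mu$ into the eigengap. After that, every further $\Ot(k)$ solves halve the error.

The main work is to solve these systems quickly. The usual analysis of a stochastic solver treats all sampling noise as if it fell in the direction of least curvature. We instead measure the noise in the inverse of the shifted matrix, and sample each row according to its length in the same norm. The number of samples is then governed by the trace of a resolvent. This trace is a soft count of the eigenvalues near $|\lambda_k|$, which is the edge of the deflated spectrum. It does not involve the condition number of $B$.

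We compute the sampling probabilities by halving $t$ repeatedly, using the solvers for larger shifts. We stop when the samples would cost more than one pass over the data. The last solver then serves as a preconditioner for all smaller shifts.

\subsection{Previous Work}

The closest results are LazyEV and LazyCCA \citep{lazy} and NAPI \citep{napi}, which accelerate the algorithms of \citet{ge}. \citet{wang} applied shift-and-invert to top-$1$ CCA. \citet{avron} solve CCA on a subsample, at a cost polynomial in $1/\epsilon$. \citet{shustin} precondition Riemannian methods for CCA by sketches of the covariance matrices. The rate $n^{3/4}/\sqrt\rho$ for $B=I$ is due to \citet{garber}, and \citet{katx} gives a mini-batch version. One could apply those results to whitened data, but explicit whitening is as expensive as a direct method.

Many of our ingredients are borrowed. Descending shifts and deflation appear in \citet{garber} and \citet{lazy}, and our deflation step is randomized subspace iteration \citep{hmt}. Our refinement step combines a rational Krylov space \citep{ruhe} with a Jacobi--Davidson correction equation \citep{jd}. Preconditioning by a larger shift is the accelerated proximal point idea \citep{frostig,lin}.

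Measuring stochastic noise in the inverse Hessian follows \citet{jain}. Inexact and mini-batch momentum iterations were analyzed by \citet{go} and \citet{bcw}. Estimating leverage scores by random projection is due to \citet{ss}, and doing so along a decreasing sequence of regularizers is due to \citet{lmp}; see also \citet{agarwal}. Our scores are an analogue, for a difference of two matrices, of the ridge leverage scores of \citet{am}. What is new, to our knowledge, is the use and computation of these scores at the spectral edge, and the running times that result.

\subsection{Our Results}

Let $z$ be the input size and $\rho=1-|\lambda_{k+1}|/|\lambda_k|$. Let $\T$ be the time to solve, to constant accuracy, a system in some matrix that approximates $B$ within a factor of two.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
The top-$k$ generalized eigenspace can be computed to error $\epsilon$ in time
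$\Ot\big(k(z\sqrt{\eta_*}+\T+dk)\rho^{-1/2}\log\frac1\epsilon\big)$.
Here $\eta_*\le1$ for every pair $(A,B)$, and $\eta_*\le\max\{\rho,\sqrt{d/n}\}$ for two covariance matrices of $n$ dense samples.
\end{theorem}

In Table~\ref{tab:gev} we allow the earlier methods the same preconditioner. The gain in the first term can reach $(n/d)^{1/4}$ with no assumption on the spectrum, and $(n/d)^{1/2}$ when the spectrum is spread out. If $A$ and $B$ are given only by their entries, we take $\eta_*=1$. In that case we match the best known bound up to logarithms and do not improve it.

\begin{table}[h!]
\centering
\caption{Generalized eigenvectors. Logarithmic factors are omitted.}\label{tab:gev}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}\hline
GenELinK \citep{ge} & $k(z+\T+dk)/\rho$\\\hline
LazyEV, NAPI & $k(z+\T+dk)/\sqrt\rho$\\\hline
This paper & $k(z\sqrt{\eta_*}+\T+dk)/\sqrt\rho$\\\hline
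\end{tabular}
\end{table}

For CCA, let $\sigma_1\ge\sigma_2\ge\cdots$ be the canonical correlations, $\Delta=\sigma_k-\sigma_{k+1}$ and $\rho=\Delta/\sigma_k$. Let $\bar\kappa$ be the larger value of $\tr(S)/\lambda_{\min}(S)$ for $S\in\{S_{xx},S_{yy}\}$, so that $\bar\kappa\ge d/2$. Define
\begin{equation}\label{eq:nstar}
n_*=\min\Big\{\frac{n}{\sqrt\rho},\ n+\frac{n^{3/4}d^{1/4}}{\sqrt\Delta}\Big\}.
\end{equation}

\begin{theorem}[Informal version of Theorem~\ref{thm:cca}]
For $n\ge d$, top-$k$ CCA can be solved to error $\epsilon$ in time
$\Ot\big(dk(n_*+\sqrt{d\bar\kappa/\rho})\log\frac1\epsilon\big)$. It can also be solved in time $\Ot(d^\omega+dkn_*\log\frac1\epsilon)$, where $O(d^\omega)$ is the cost of matrix multiplication.
\end{theorem}

\begin{table}[h!]
\centering
\caption{CCA on dense data. Logarithmic factors are omitted. The first three bounds were published with a condition number at least as large as $\bar\kappa$.}\label{tab:cca}
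\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|}\hline
CCALin \citep{ge} & $dk(n+\sqrt{n\bar\kappa})/\rho$\\\hline
LazyCCA, NAPI & $dk(n+\sqrt{n\bar\kappa})/\sqrt\rho$\\\hline
LazyCCA, doubly stochastic & $dk(n+n^{3/4}k^{1/4}\sqrt{\bar\kappa/\Delta})$\\\hline
LazyCCA with the solver of \citet{agarwal} & $dk(n+\sqrt{d\bar\kappa})/\sqrt\rho$\\\hline
LazyCCA with the preconditioner of \citet{cohen} & $d^\omega+dkn/\sqrt\rho$\\\hline
Direct method & $nd^{\omega-1}$\\\hline
This paper & $dk(n_*+\sqrt{d\bar\kappa/\rho})$\\\hline
This paper & $d^\omega+dkn_*$\\\hline
\end{tabular}
\end{table}

Each earlier iterative bound in Table~\ref{tab:cca} is at least as large as one of ours, up to constants. For example, take $k=1$, constant $\sigma_1$, $n=\bar\kappa=d^2$ and $\rho=d^{-1/2}$. The best earlier iterative bound is $d^{3.25}$. Ours is $d^3$, the size of the input.

\subsection{Paper Overview}

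Sections~\ref{sec:notation} and~\ref{sec:problem} fix notation and define the problem. Section~\ref{sec:results} gives the algorithm and the main theorem, and Section~\ref{sec:cca} applies them to CCA. The linear system solver is analyzed in Appendix~\ref{app:solver}. The remaining proofs are in Appendix~\ref{app:main}.

\section{Notation}\label{sec:notation}

We write $\ip xy=x^\top By$ and $\norm x=\ip xx^{1/2}$. Distances, orthogonality, adjoints and operator norms refer to this inner product unless we say otherwise. The Euclidean norm is $\norm x_2$, and $\norm x_P^2=x^\top Px$. We write $\dist(x,U)$ for the distance from $x$ to the column span of $U$, and $(a)_+=\max\{a,0\}$. The condition number of $B$ is $\kappa(B)$.

The operator $M=B^{-1}A$ is self-adjoint. The Ritz pairs of a subspace are the eigenpairs of the compression of $M$ to it. They are obtained from $Q^\top AQ$, where $Q$ is an orthonormal basis of the subspace. We count exact arithmetic operations and charge cubic time for a small dense symmetric eigendecomposition.

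\section{Problem Statement}\label{sec:problem}

Let $A,B\in\R^{d\times d}$ be symmetric with $B\succ0$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $M$, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_d|$. Fix $k<d$, assume $\Delta=|\lambda_k|-|\lambda_{k+1}|>0$, and put $\rho=\Delta/|\lambda_k|$ and $V=[v_1,\dots,v_k]$. As in \citet{ge}, the goal is an orthonormal $U\in\R^{d\times k}$ whose largest principal angle with $V$ satisfies $\sin\theta(U,V)\le\epsilon$.

\begin{definition}[Row representation]
A row representation of $(A,B)$ consists of nonzero vectors $r_1,\dots,r_m\in\R^d$ and numbers $a_i\in\R$, $b_i\ge0$ and $\beta\ge0$ with
\[
A=\sum_i a_ir_ir_i^\top,\qquad B=\sum_i b_ir_ir_i^\top,\qquad \sum_{i:\,a_i<0}|a_i|\,r_ir_i^\top\preceq\beta B .
\]
We let $s\le d$ be an upper bound on $\max_i\nnz(r_i)$ and $z$ an upper bound on $\sum_i\nnz(r_i)$. We set $\chi=1+\beta/|\lambda_k|$.
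\end{definition}

Two covariance matrices have a representation with $\beta=0$, and CCA has one with $\beta=1$. If no representation is supplied, we set $z=\nnz(A)+\nnz(B)$. In both cases a product with $A$ or $B$ takes time $O(z)$.

\begin{definition}[Edge dimension]\label{def:edge}
For $\eta>0$ let
\[
d_\eta=\sum_{j=1}^d\frac{\eta}{\eta+(1-|\lambda_j|/|\lambda_k|)_+}.
\]
Let $\eta_*$ be the smallest $\eta\in[\rho,1]$ such that $s\chi^2d_\eta\le z\eta^2$. If there is no such $\eta$, or no representation, let $\eta_*=1$.
\end{definition}

Note that $k\le d_\eta\le d$ and that $d_\eta/\eta$ is nonincreasing in $\eta$.

\section{Our Results}\label{sec:results}

We first specify what the algorithm is given. We then describe the shifted systems (Section~\ref{sec:shift}) and the eigenvector algorithm built on them (Section~\ref{sec:topk}).

\medskip\noindent\textbf{Linear system solver}: We assume a symmetric matrix $P$ with $B/2\preceq P\preceq2B$, and a possibly randomized routine that maps any $f$ to an $x$ with
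$\E\norm{x-P^{-1}f}_P^2\le\frac12\norm{P^{-1}f}_P^2$. Let $\T$ bound the time of one call plus one product with $P$. Calling the routine on successive residuals replaces $\frac12$ by $\delta^2$ in time $O(\T\log(1/\delta))$. The choice $P=B$ is the setting of \citet{ge}.

\medskip\noindent\textbf{Crude bounds}: The algorithm receives a failure probability $\zeta$, a number $\Lambda\ge|\lambda_1|$, and a number
$\Xi\ge\max\{2,z,\kappa(B),\Lambda/\Delta,1/\zeta\}$.
It does not need $\rho$, $\eta_*$ or any eigenvalue. In our results $\Ot$ hides a fixed power of $\log\Xi$, and in particular no dependence on $\epsilon$. ``With high probability'' means with probability $1-\Xi^{-c}$, where any constant $c$ can be reached by enlarging the constants in the algorithm.

\subsection{Shifted Systems}\label{sec:shift}

For an orthonormal matrix $W$, stored together with $BW$, define
\[
\Pi=I-WW^\top B,\qquad \Sc=\operatorname{range}(\Pi),\qquad N=\Pi M|_{\Sc}.
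\]
We take $\norm N=0$ if $\Sc=\{0\}$. Since $N$ is a compression of $M$, its $j$-th largest absolute eigenvalue is at most $|\lambda_j|$. For $f\in\R^d$ put $\hat f=\Pi B^{-1}f=B^{-1}\Pi^\top f$. This is the vector in $\Sc$ with $\ip x{\hat f}=x^\top f$ for all $x\in\Sc$. We never compute it.

For $\mu\ge\norm N$, $t>0$ and either sign, define on $\Sc$
\[
T_t^\pm=(\mu+t)I\mp N,\qquad K_t^\pm=t\,(T_t^\pm)^{-1}.
\]
The spectrum of $T_t^\pm$ lies in $[t,t+2\mu]$, so $\norm{K_t^\pm}\le1$. We call $(W,\mu,h)$ \emph{admissible} if $W$ has $O(k\log\Xi)$ columns, $0<h\le\Lambda$, and
\begin{equation}\label{eq:adm}
\norm N\le\mu\le\Lambda,\qquad |\lambda_k|-2h\le\mu\le|\lambda_{k+1}|+10h .
\end{equation}
These inequalities imply $h\ge\Delta/12$ and $\mu/h\le10+12/\rho$. Finally, set
\[
\Cost=\frac{z\sqrt{\eta_*}+\T+dk}{\sqrt\rho}.
\]

\begin{theorem}\label{thm:solver}
Fix an admissible triple and a sign. There is a preprocessing step which, with high probability, takes time $\Ot(\Cost)$ and yields the following solver. Given $t\ge h$, $f\in\R^d$ and $\delta\in(0,\frac12]$, it returns in time $\Ot(\Cost\log\frac1\delta)$ a vector $x\in\Sc$ with
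\[
\E\norm{x-(T_t^\pm)^{-1}\hat f}^2\le\delta^2\norm{(T_t^\pm)^{-1}\hat f}^2 .
\]
\end{theorem}

If $y\in\Sc$ and $f=By$, then $\hat f=y$. Successive calls therefore approximate powers of $K_t^\pm$.

\subsection{Top-k Setting}\label{sec:topk}

Let $q=\lceil C\log\Xi\rceil$ for a large absolute constant $C$. Below, every application of $K_t^\pm$ is one call to the solver of Theorem~\ref{thm:solver}, with $\delta=6^{-q}$ and fresh randomness. The preprocessing is repeated only when $(W,\mu,h)$ changes.

\begin{algorithm}[h!]
\caption{Refine$(W,\mu,h,U)$}\label{alg:refine}
\begin{algorithmic}
\STATE $F\leftarrow$ a Euclidean-orthonormal basis of the column span of $\Pi^\top[AW,\,AU,\,BU]$.
\FOR{both signs, each $t\in\{h,2h,4h,\dots\}$ with $t\le2\Lambda$, and each column $f$ of $F$}
\STATE Approximate $K_t^\pm\hat f,\ (K_t^\pm)^2\hat f,\dots,(K_t^\pm)^q\hat f$.
\ENDFOR
\STATE $\Kc\leftarrow$ the span of $W$, $U$ and all these vectors.
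\STATE $U'\leftarrow$ orthonormal Ritz vectors of $\Kc$ for the $k$ largest absolute Ritz values.
\STATE $\tilde\lambda\leftarrow$ the $k$-th largest absolute Ritz value.
\STATE \textbf{Return} $(U',\tilde\lambda)$. If $\dim\Kc<k$, return all Ritz vectors and $\tilde\lambda=0$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h!]
\caption{Generalized eigenvectors via edge sampling (EdgeEV)}\label{alg:main}
\begin{algorithmic}
\STATE $W\leftarrow\emptyset$, $\mu\leftarrow\Lambda$, $h\leftarrow\Lambda$.
\WHILE{Refine$(W,\mu,h,\emptyset)$ returns $\tilde\lambda<\mu+h/2$}
\STATE \emph{Deflate.} Draw a standard Gaussian $G\in\R^{d\times k}$. Approximate $(K_h^\pm)^q\Pi G$ for both signs. Append the results to $W$ and orthonormalize, discarding dependent columns.
\STATE \emph{Test.} Draw a standard Gaussian $g\in\R^d$. With the new $W$, compute $y_\pm\approx(K_h^\pm)^q\Pi g$. The test passes if $\mu\ge h$ and $\max_\pm\norm{y_\pm}\le(2/5)^q\norm g$.
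\STATE If the test passes, set $\mu\leftarrow\mu-h$. Otherwise set $h\leftarrow h/2$.
\ENDWHILE
\STATE $U\leftarrow\emptyset$.
\STATE Repeat $\lceil\log_2(2k/(\zeta\epsilon))\rceil$ times: $(U,\tilde\lambda)\leftarrow$ Refine$(W,\mu,h,U)$.
\STATE \textbf{Return} $U$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\epsilon\in(0,\frac12]$. With probability at least $1-\zeta$, Algorithm~\ref{alg:main} returns $U\in\R^{d\times k}$ with $U^\top BU=I$ and $\sin\theta(U,V)\le\epsilon$, in time
\[
\Ot\left(\frac{k\,\big(z\sqrt{\eta_*}+\T+dk\big)}{\sqrt\rho}\,\log\frac1\epsilon\right).
\]
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item Given a representation, $d_\eta\le d$ implies $\eta_*\le\max\{\rho,\chi\sqrt{sd/z}\}$. So for every spectrum,
\begin{equation}\label{eq:worst}
z\sqrt{\eta_*/\rho}\le\min\Big\{z/\sqrt\rho,\ z+z^{3/4}(sd)^{1/4}\sqrt{\chi/\rho}\Big\}.
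\end{equation}

\item Suppose that for all $x\in(0,1]$, at most $k_0+O(dx)$ eigenvalues satisfy $|\lambda_j|\ge(1-x)|\lambda_k|$. Then $1-|\lambda_j|/|\lambda_k|=\Omega((j-k_0)/d)$ for $j>k_0$, and a harmonic sum gives $d_\eta\le k_0+O(\eta d\log d)$. Hence
\[
\eta_*=\Ot\big(\rho+\chi^2sd/z+\chi\sqrt{sk_0/z}\big).
\]
For $n$ dense samples with $\chi=O(1)$ and $nk_0\le d^2$, the left side of \eqref{eq:worst} is $\Ot(d(n+\sqrt{nd/\rho}))$. This is an improvement even for $B=I$. There the accelerated bound of \citet{garber} contains $n^{3/4}d^{5/4}/\sqrt\rho$ whenever the stable rank is of order $d$.

\item Let $A$ be a graph Laplacian and $B$ a Laplacian plus a nonnegative diagonal, with $m\ge d$ edges in total. Then $s=2$ and $\beta=0$. A spectral sparsifier \citep{ss} and a Laplacian solver \citep{st} give $\T=\Ot(d)$ after $\Ot(m)$ preprocessing. The term $km/\sqrt\rho$ of earlier methods becomes $k(m+m^{3/4}d^{1/4}/\sqrt\rho)$.
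\end{itemize}

\section{Application to CCA}\label{sec:cca}

Let $X\in\R^{n\times d_1}$ and $Y\in\R^{n\times d_2}$ have rows $x_i$ and $y_i$, and assume $S_{xx},S_{yy}\succ0$. Put $d=d_1+d_2$ and $\kappa=\max\{\kappa(S_{xx}),\kappa(S_{yy})\}$. For $k<\min\{d_1,d_2\}$, let $\Phi$ and $\Psi$ hold the first $k$ pairs of canonical vectors $\phi_j,\psi_j$. We use the same reduction as \citet{ge}:
\[
A=\begin{pmatrix}0&S_{xy}\\S_{xy}^\top&0\end{pmatrix},\qquad
B=\begin{pmatrix}S_{xx}&0\\0&S_{yy}\end{pmatrix}.
\]
The nonzero eigenvalues are the $\pm\sigma_j$, with eigenvectors $(\phi_j,\pm\psi_j)/\sqrt2$, so we may take $\Lambda=1$.

Each sample contributes three rows, of which we drop any that are zero. The row $(x_i,y_i)$ has coefficients $(a,b)=(1/n,0)$. The rows $(x_i,0)$ and $(0,y_i)$ have $(a,b)=(-1/n,1/n)$. The terms with $a<0$ sum to $-B$, so this is a row representation with $\beta=1$.

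We run Algorithm~\ref{alg:main} for $2k$ vectors with error $\epsilon/2$, and split its output into blocks $U_x$ and $U_y$. Let $(Q,\Theta)$ hold the top $k$ eigenvectors and eigenvalues of $U_x^\top S_{xx}U_x$. We return $W_x=U_xQ\Theta^{-1/2}$, and define $W_y$ in the same way.

\begin{theorem}\label{thm:cca}
Suppose $n\ge d$, $\sigma_k>\sigma_{k+1}$, and each row of $[X\ Y]$ has at most $s$ nonzeros. Let $n_*$ be as in \eqref{eq:nstar}. With high probability, $\sin\theta(W_x,\Phi)\le\epsilon$ and $\sin\theta(W_y,\Psi)\le\epsilon$ in the $S_{xx}$ and $S_{yy}$ inner products. Depending on the solver for $P$, the total time is any one of
\begin{align*}
\text{(a)}\quad&\Ot\Big(k\Big(sn_*+\frac{ds\sqrt\kappa+dk}{\sqrt\rho}\Big)\log\frac1\epsilon\Big),\\
\text{(b)}\quad&\Ot\Big(dk\Big(n_*+\sqrt{d\bar\kappa/\rho}\Big)\log\frac1\epsilon\Big),\\
\text{(c)}\quad&\Ot\Big(d^\omega+dkn_*\log\frac1\epsilon\Big).
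\end{align*}
\end{theorem}

\noindent\textbf{Remarks}:
\begin{itemize}
\item We have $n_*=O(n)$ as soon as $\Delta\ge\sqrt{d/n}$.
\item For the pair $(A,B)=(S_{xx},S_{yy})$ we have $\chi=1$. The same proof gives (a)--(c) for its top-$k$ eigenspace, with $\rho$ in place of $\Delta$ in \eqref{eq:nstar}. There $\kappa$ and $\bar\kappa$ refer to $S_{yy}$ alone.
\end{itemize}

\section{Conclusion}

For matrices given by tall data, generalized eigenvectors and canonical subspaces can be computed at a linear rate with polynomially less work than $k/\sqrt\rho$ matrix-vector products. The saving is determined by the number of eigenvalues near $|\lambda_k|$. Apart from logarithms, conditioning affects only the cost of a small preconditioner. We have not optimized the logarithmic factors or analyzed rounding errors, and we prove no lower bound in terms of $d_\eta$.

\appendix

\section{Solving Shifted Systems via Sampled Momentum}\label{app:solver}

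This appendix proves Theorem~\ref{thm:solver}. We fix an admissible triple and treat the upper sign. The lower sign is identical, with $-A$ and $-a_i$ in the shifted matrix. We drop the superscripts and assume $\Sc\ne\{0\}$, since otherwise the solution is zero. A \emph{$\delta$-solve at shift $t$} is an output meeting the guarantee of the theorem.

\subsection{A Noisy Heavy Ball Iteration}

\begin{lemma}\label{lem:hb}
Let $H$ be self-adjoint on a finite-dimensional space with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Suppose its spectrum lies in $[\alpha,1]$, where $\alpha>0$. Put $\tau=1-\sqrt\alpha/2$ and $c_0=1/2000$. Let $x_{-1}=x_0=0$ and
\[
x_{j+1}=x_j+\tau^2(x_j-x_{j-1})-\tau g_j,\qquad g_j=H(x_j-x^*)+\xi_j+\xi_j'.
\]
Suppose that, conditionally on all earlier steps,
\[
\E\xi_j=0,\qquad \E(\xi_j,H^{-1}\xi_j)\le c_0\sqrt\alpha\,|x_j|^2,\qquad
\E|\xi_j'|^2\le c_0^2\alpha^2\,\E|H(x_j-x^*)+\xi_j|^2 .
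\]
Then $\E|x_J-x^*|^2\le|x^*|^2/4$ for $J=\lceil4/\sqrt\alpha\rceil$.
\end{lemma}

\begin{proof}
For $\lambda\in[\alpha,1]$ define $\varphi$ by $2\cos\varphi=\tau+\tau^{-1}-\lambda$. Since $(1-\tau)^2/\tau\le\alpha/2$, we have $1-\cos\varphi\in[\lambda/4,\lambda/2]$. So we can take $\varphi\in(0,\pi/3]$, and then $\sin\varphi\ge\sqrt\lambda/2$.

On the $\lambda$-eigenspace, the error $e_j=x_j-x^*$ satisfies
$e_{j+1}=2\tau\cos\varphi\,e_j-\tau^2e_{j-1}-\tau(\xi_j+\xi_j')$, with $e_{-1}=e_0$. Solving the recurrence gives
\[
e_j=p_j(H)e_0-\tau\sum_{l<j}u_{j-1-l}(H)(\xi_l+\xi_l'),
\]
where
\[
p_j(\lambda)=\tau^j\Big(\cos j\varphi+\frac{\cos\varphi-\tau}{\sin\varphi}\sin j\varphi\Big),\qquad
u_j(\lambda)=\tau^j\frac{\sin(j+1)\varphi}{\sin\varphi}.
\]
We have $|\cos\varphi-\tau|\le\max\{1-\cos\varphi,1-\tau\}\le\sqrt\lambda/2\le\sin\varphi$. Therefore $|p_j(\lambda)|\le\sqrt2\,\tau^j$ and $|u_j(\lambda)|\le2\tau^j/\sqrt\lambda$. Also $\sum_j\tau^j=2/\sqrt\alpha$.

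Let $R=|x^*|$, and assume inductively that $\E|e_l|^2\le4R^2$ for all $l<j$. Then $\E|x_l|^2\le9R^2$. The $\xi_l$ are martingale differences, so
\[
\E\Big|\sum_{l<j}u_{j-1-l}(H)\xi_l\Big|^2
\le\sum_{l<j}4\tau^{2(j-1-l)}\,\E(\xi_l,H^{-1}\xi_l)\le72c_0R^2 .
\]
Since $|\xi_l|^2\le(\xi_l,H^{-1}\xi_l)$, we have $(\E|\xi_l'|^2)^{1/2}\le c_0\alpha(2+3\sqrt{c_0})R\le3c_0\alpha R$. By Minkowski's inequality, the sum of the $\xi'$ terms has root mean square at most $(4/\alpha)\cdot3c_0\alpha R=12c_0R$. Hence
\[
(\E|e_j|^2)^{1/2}\le(\sqrt2\,\tau^j+\sqrt{72c_0}+12c_0)R\le(\sqrt2\,\tau^j+0.2)R .
\]
This is at most $2R$, which closes the induction. For $j=J$ we have $\tau^J\le e^{-2}$, and the bound is below $R/2$.
\end{proof}

Running the iteration again on the exact residual system multiplies the mean square error by another factor of at most $1/4$. So $O(\log(1/\delta))$ runs give relative error $\delta$.

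\subsection{Solving at One Shift}

Given a row representation, define
\[
w_i=2\mu b_i+|a_i|,\qquad \nu=3\mu+2\beta,\qquad \ell_i(t)=\ip{\hat r_i}{T_t^{-1}\hat r_i}.
\]
We call $\ell_i(t)$ the \emph{score} of row $i$ at shift $t$. For $x\in\Sc$ we have $x^\top Ax\le\mu\norm x^2$, and so
\begin{equation}\label{eq:nu}
\sum_iw_i(r_i^\top x)^2=2\mu\norm x^2+x^\top Ax+2\sum_{a_i<0}|a_i|(r_i^\top x)^2\le\nu\norm x^2 .
\end{equation}
Thus the positive semidefinite operator $x\mapsto\sum_iw_i\ip{\hat r_i}x\hat r_i$ on $\Sc$ is at most $\nu I$. Taking its trace against $T_t^{-1}$ gives
\begin{equation}\label{eq:sum}
\sum_iw_i\ell_i(t)\le\nu\tr T_t^{-1}.
\end{equation}

\begin{lemma}\label{lem:one}
Let $t\ge h$.
\begin{enumerate}
\item[(i)] If $t\ge\mu$, a $\delta$-solve at shift $t$ takes time $\Ot((z+\T+dk)\log\frac1\delta)$.
\item[(ii)] Suppose $t\le\mu$ and we know numbers $\tilde\ell_i\ge\ell_i(t)$. Put $\Sigma=\sum_iw_i\tilde\ell_i$. Then a $\delta$-solve at shift $t$ takes time
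$\Ot\big((z+s\nu\Sigma/t+(\T+dk)\sqrt{\mu/t})\log\frac1\delta\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $D=\Pi P^{-1}B|_\Sc$ is self-adjoint with spectrum in $[\frac12,2]$, because $\ip x{Dy}=x^\top BP^{-1}By$ on $\Sc$. We apply Lemma~\ref{lem:hb} on $\Sc$ with
\[
(x,y)=\ip x{D^{-1}y},\quad L=2(2\mu+t),\quad H=DT_t/L,\quad \alpha=t/(2L),\quad x^*=T_t^{-1}\hat f .
\]
The norms $|\cdot|$ and $\norm\cdot$ agree within a factor $\sqrt2$. Since $(x,Hy)=\ip x{T_ty}/L$, the operator $H$ is self-adjoint for $(\cdot,\cdot)$ and has spectrum in $[\alpha,1]$.

\emph{Applying the preconditioner.} For any $y\in\R^d$ we have $D\hat y=\Pi P^{-1}\Pi^\top y$ and $|D\hat y|=\norm{P^{-1}\Pi^\top y}_P$. We approximate $P^{-1}\Pi^\top y$ with the black box to relative error $c_0\alpha/2$, and then apply $\Pi$. Every vector $e$ satisfies $|\Pi e|\le\sqrt2\norm e\le2\norm e_P$. So we obtain $D\hat y$ with relative root mean square error at most $c_0\alpha$ in $|\cdot|$, in time $\Ot(\T+dk)$.

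At step $j$ we form an estimate $y_j$ of $((\mu+t)B-A)x_j$ with $\E\hat y_j=T_tx_j$. We let $g_j$ be the computed approximation of $D(\hat y_j-\hat f)/L$. Then $g_j$ has the form in Lemma~\ref{lem:hb}, with $\xi_j=D(\hat y_j-T_tx_j)/L$, and $\xi_j'$ obeys the required bound. Moreover,
\begin{equation}\label{eq:noise}
(\xi_j,H^{-1}\xi_j)=\tfrac1L\ip{\hat y_j-T_tx_j}{T_t^{-1}(\hat y_j-T_tx_j)} .
\end{equation}

\emph{Part (i).} Use the exact product for $y_j$. Then $\xi_j=0$ and $\alpha\ge1/12$, so a run has $O(1)$ steps.

\emph{Part (ii).} Let $c_i=(\mu+t)b_i-a_i$, so that $|c_i|\le w_i$. Draw $i$ with probability $\pi_i=w_i\tilde\ell_i/\Sigma$ and form $y=c_i(r_i^\top x_j)r_i/\pi_i$. A row with $\pi_i=0$ has $c_i=0$ or $\hat r_i=0$, so $\E\hat y=T_tx_j$. By \eqref{eq:nu},
\[
\E\ip{\hat y}{T_t^{-1}\hat y}=\sum_{\pi_i>0}\frac{c_i^2\ell_i(t)}{\pi_i}(r_i^\top x_j)^2
\le\Sigma\sum_iw_i(r_i^\top x_j)^2\le2\nu\Sigma|x_j|^2 .
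\]
Let $y_j$ be the average of $\lceil2\nu\Sigma/(c_0L\sqrt\alpha)\rceil$ independent draws. By \eqref{eq:noise}, the variance condition of Lemma~\ref{lem:hb} holds.

A run has $J=O(\sqrt{\mu/t})$ steps. It draws $O(J+\nu\Sigma/(L\alpha))=O(J+\nu\Sigma/t)$ rows, each at cost $\Ot(s)$. The residual between runs costs $O(z)$. Adding these costs proves the claim.
\end{proof}

\subsection{Computing the Scores}

Let $t_j=2^{-j}\mu$ for $j\ge0$.

\begin{lemma}\label{lem:scores}
Suppose $t_{j+1}\ge h$. Using $O(\log\Xi)$ solves with $\delta=\Xi^{-O(1)}$ at each of the shifts $t_0,\dots,t_j$, and $\Ot(z)$ further time, we can compute numbers that with high probability satisfy
$\ell_i(t_{j+1})\le\tilde\ell_i\le90\,\ell_i(t_{j+1})$ for all $i$.
\end{lemma}

\begin{proof}
We first show that for $x\in[0,2\mu]$,
\begin{equation}\label{eq:dyadic}
\frac1{18(x+t_{j+1})}\le\sum_{l=0}^j\frac{t_l}{(x+t_l)^2}\le\frac2{x+t_{j+1}} .
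\end{equation}
The $l$-th term is at most $2\int_{t_l}^{2t_l}(x+u)^{-2}du$, and these intervals do not overlap. This gives the upper bound. For the lower bound, choose $l\le j$ with $t_l\le\max\{x,t_j\}\le2t_l$. That term alone is at least $1/(9t_l)\ge1/(9(x+t_j))$.

Put $\gamma_{il}=\norm{T_{t_l}^{-1}\hat r_i}$. Applying \eqref{eq:dyadic} to the spectrum of $\mu I-N$ gives
\[
\ell_i(t_{j+1})/18\le\sum_{l\le j}t_l\gamma_{il}^2\le2\ell_i(t_{j+1}).
\]
To estimate $\gamma_{il}$, let $f=\sum_i\sqrt{b_i}\,g_ir_i$ with independent standard Gaussians $g_i$, so that $f\sim\mathcal N(0,B)$. Let $y=T_{t_l}^{-1}\hat f$. Then $r_i^\top y=(T_{t_l}^{-1}\hat r_i)^\top f\sim\mathcal N(0,\gamma_{il}^2)$. Take $O(\log\Xi)$ independent copies. By the chi-square tail bound, with high probability the empirical root mean square of $r_i^\top y$ lies in $[0.9\gamma_{il},1.1\gamma_{il}]$ for all $i$ and $l$.

We only compute a $\delta$-solve $\tilde y\in\Sc$. Since $\E\norm y^2\le d/t_l^2$ and $\mu/t_l\le12\Xi$, Markov's inequality with a suitable $\delta=\Xi^{-O(1)}$ gives $\norm{\tilde y-y}\le1/(30\mu)$ for all copies, with high probability. As $\norm{T_{t_l}}\le3\mu$,
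\[
|r_i^\top(\tilde y-y)|\le\norm{\hat r_i}/(30\mu)\le\gamma_{il}/10 .
\]
So the empirical root mean square $\tilde\gamma_{il}$ of $r_i^\top\tilde y$ lies in $[0.8\gamma_{il},1.2\gamma_{il}]$. Set $\tilde\ell_i=30\sum_{l\le j}t_l\tilde\gamma_{il}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solver}}

Lemma~\ref{lem:one}(i) handles all $t\ge\mu$, because $\Cost\ge z+\T+dk$. We may therefore assume $h\le t<\mu$.

\emph{Preprocessing.} Declare $t_0$ accepted. If no row representation is given, stop. Otherwise suppose $t_0,\dots,t_j$ are accepted, and stop if $t_{j+1}<h$. If not, estimate the scores at $t_{j+1}$ by Lemma~\ref{lem:scores}. Accept $t_{j+1}$ if $s\nu\Sigma/t_{j+1}\le z$, and stop otherwise.

There are $O(\log\Xi)$ levels, so with high probability all the estimates are valid. We assume this from now on. By Lemma~\ref{lem:one}, a solve with $\delta=\Xi^{-O(1)}$ at an accepted shift $t'$ takes time
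\begin{equation}\label{eq:accepted}
\Ot\big(z+(\T+dk)\sqrt{\mu/t'}\big).
\end{equation}
Since $\mu/h=O(1/\rho)$, the preprocessing takes time $\Ot(\Cost)$.

\emph{The last accepted shift.} Call it $\bar t$. We claim that
\begin{equation}\label{eq:last}
\bar t/h=O(\eta_*/\rho).
\end{equation}
This is clear if $\bar t<2h$, since $\eta_*\ge\rho$. If $\mu>2|\lambda_k|$, then \eqref{eq:adm} gives $\bar t\le\mu\le20h$, and the claim follows again. So let $\bar t\ge2h$ and $\mu\le2|\lambda_k|$. Put $u=\bar t/2$ and $\eta=u/|\lambda_k|\le1$. As $h\ge\rho|\lambda_k|/12$, it suffices to show $\eta=O(\eta_*)$.

We may assume $\eta_*<\eta$. Then $\eta_*<1$, so a representation is given, $\eta_*$ satisfies the inequality in Definition~\ref{def:edge}, and the shift $u$ was rejected.

The $j$-th largest absolute eigenvalue of $N$ is at most $\min\{\mu,|\lambda_j|\}$. Also $|\lambda_k|\le\mu+2u$, since $u\ge h$. Hence
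\[
\tr T_u^{-1}\le\sum_j\frac1{u+(\mu-|\lambda_j|)_+}
\le\sum_j\frac3{u+(|\lambda_k|-|\lambda_j|)_+}=\frac{3d_\eta}u .
\]
We combine the rejection of $u$ with \eqref{eq:sum}, the bound $\nu\le6\chi|\lambda_k|$, and the monotonicity of $d_\eta/\eta$. For an absolute constant $C_1$,
\[
z<\frac{90s\nu^2\tr T_u^{-1}}u\le\frac{C_1s\chi^2d_\eta}{\eta^2}
\le\frac{C_1s\chi^2d_{\eta_*}}{\eta\,\eta_*}\le\frac{C_1z\eta_*}\eta .
\]
So $\eta<C_1\eta_*$, which proves \eqref{eq:last}.

\emph{Solving at shift $t$.} Let $t'$ be the smallest accepted shift with $t'\ge t$. Then $t'\le\max\{2t,\bar t\}$, and so $t'/t=O(\eta_*/\rho)$. Apply Lemma~\ref{lem:hb} a second time, with
\[
(x,y)=\ip x{T_{t'}y},\qquad H=T_{t'}^{-1}T_t,\qquad \alpha=t/t',\qquad \xi_j=0,\qquad x^*=T_t^{-1}\hat f.
\]
At step $j$, compute $((\mu+t)B-A)x_j-f$ exactly, and let $g_j$ be the output of the solver at shift $t'$ on this vector. The exact solution of that system is $H(x_j-x^*)$.

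Relative errors in $|\cdot|$ and $\norm\cdot$ differ by a factor of at most $\sqrt{3\mu/h}=\Xi^{O(1)}$. So inner accuracy $\Xi^{-O(1)}$ meets the condition on $\xi_j'$, and $O(\log(\Xi/\delta))$ runs give a $\delta$-solve. By \eqref{eq:accepted}, each run takes time
\[
\Ot\Big(\sqrt{t'/t}\,\big(z+(\T+dk)\sqrt{\mu/t'}\big)\Big)
=\Ot\Big(z\sqrt{\eta_*/\rho}+(\T+dk)/\sqrt\rho\Big)=\Ot(\Cost).
\]
This proves the theorem.\qed

\section{Proofs of Main Theorems}\label{app:main}

In Lemmas~\ref{lem:refine} and~\ref{lem:deflate} the triple is admissible, and we condition on the success of the preprocessing.

Let $K=K_t^\pm$, and let $x_l$ be the computed approximation of $K^lx$ for some $x\in\Sc$. Since $\norm K\le1$, the root mean square of $\norm{x_l}$ is at most $(1+6^{-q})^l\norm x\le2\norm x$ for $l\le q$. Summing the errors of the individual calls gives
\begin{equation}\label{eq:power}
\big(\E\norm{x_l-K^lx}^2\big)^{1/2}\le2q\,6^{-q}\norm x\qquad(l\le q).
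\end{equation}

\subsection{Refinement}

Our potential function is $\err(U)=\sum_{i\le k}\dist(v_i,U)$, with $\err(\emptyset)=k$. If $U$ is orthonormal with at most $k$ columns and $\err(U)<1$, then $U$ has exactly $k$ columns and $\sin\theta(U,V)\le\err(U)$.

\begin{lemma}\label{lem:refine}
Let $U$ have at most $k$ columns. Algorithm~\ref{alg:refine} takes time $\Ot(k\Cost)$ and always returns $\tilde\lambda\le|\lambda_k|$. If $|\lambda_k|\ge\mu+h/2$, then $\E\err(U')\le\err(U)/2$, and $\tilde\lambda\ge|\lambda_k|-h/2$ with high probability.
\end{lemma}

\begin{proof}
The algorithm makes $\Ot(k)$ solver calls. The orthonormalizations and the Ritz pairs take time $\Ot(kz+dk^2)$.

Let $\Pi_\Kc$ be the orthogonal projector onto $\Kc$, and let $\tilde M=\Pi_\Kc M\Pi_\Kc$. The $j$-th singular value of $\tilde M$ is at most $|\lambda_j|$, and $\tilde\lambda$ is the $k$-th one. This gives $\tilde\lambda\le|\lambda_k|$. From now on assume $|\lambda_k|\ge\mu+h/2$.

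\emph{Step 1: $\Kc$ nearly contains each $v_i$.} Fix $i\le k$ and write $(\lambda,v)=(\lambda_i,v_i)$. Decompose $v=u+e$, where $u$ is the projection of $v$ onto the span of $U$. Write $e=e_W+e_S$ with $e_S=\Pi e$. Then $u+e_W\in\Kc$, so it remains to approximate $e_S$.

Applying $\Pi$ to the identity $(\lambda I-M)e=(M-\lambda I)u$ gives
\[
(\lambda I-N)e_S=\hat f,\qquad f=\Pi^\top\big(Ae_W+Au-\lambda Bu\big).
\]
In particular $\norm{\hat f}\le2\Lambda\norm e$. The vector $f$ is a combination $\sum_jc_jf_j$ of the at most $d$ columns of $F$. Since $f=B\hat f$, we have $|c_j|\le\norm f_2\le\lambda_{\max}(B)^{1/2}\norm{\hat f}$. Also $\norm{\hat f_j}\le\lambda_{\min}(B)^{-1/2}$. Therefore
\begin{equation}\label{eq:coef}
\sum_j|c_j|\,\norm{\hat f_j}\le d\sqrt{\kappa(B)}\,\norm{\hat f}.
\end{equation}

As $t$ ranges over the shifts of Algorithm~\ref{alg:refine}, the intervals $[t/2,3t/2]$ cover $[h/2,\Lambda]$. So for one such $t$, the number $a=(\mu+t-|\lambda|)/t$ satisfies $|a|\le1/2$. Take the sign of $\lambda$ and put $K=K_t^\pm$. Then $\lambda I-N=\pm T_t^\pm(I-aK)$, and hence
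\[
e_S=\pm\frac1t\sum_{l\ge1}a^{l-1}\sum_jc_jK^l\hat f_j .
\]
Truncate this series at $l=q$ and replace each $K^l\hat f_j$ by its computed approximation. The result lies in $\Kc$. By \eqref{eq:power} and \eqref{eq:coef},
\[
\E\dist(v_i,\Kc)\le\delta_0\dist(v_i,U),\qquad
\delta_0=\frac{2\Lambda}h\Big(2^{1-q}+4qd\sqrt{\kappa(B)}\,6^{-q}\Big).
\]
Since $\Lambda/h\le12\Xi$, a large constant $C$ makes $\delta_0$ smaller than any prescribed power of $1/\Xi$.

\emph{Step 2: the Ritz pairs are accurate.} For $i\le k$,
\[
(\tilde M-\lambda_iI)v_i=\Pi_\Kc M(\Pi_\Kc-I)v_i+\lambda_i(\Pi_\Kc-I)v_i,
\]
and this vector has norm at most $2\Lambda\dist(v_i,\Kc)$. The orthogonal complement of $U'$ is invariant under $\tilde M$. The eigenvalues there have absolute value at most $|\lambda_{k+1}|$, so they are at distance at least $\Delta$ from $\lambda_i$. It follows that $\dist(v_i,U')\le(2\Lambda/\Delta)\dist(v_i,\Kc)$. Thus $\E\err(U')\le2\Xi\delta_0\err(U)\le\err(U)/2$.

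The same bound shows that every unit vector $x$ in the span of $V$ has
\[
\norm{\tilde Mx}\ge|\lambda_k|-2\Lambda\sum_{i\le k}\dist(v_i,\Kc).
\]
So the right side is a lower bound on $\tilde\lambda$. The subtracted term has mean at most $2\Lambda k\delta_0$. By Markov's inequality it is at most $h/2$ with high probability.
\end{proof}

\subsection{Deflation}

\begin{lemma}\label{lem:deflate}
Let $N'$ be the compression after the Deflate step, so that $\norm{N'}\le\norm N$. The following hold with high probability.
\begin{enumerate}
\item[(i)] If $\mu\ge|\lambda_{k+1}|+5h$, the test passes.
\item[(ii)] If the test passes, then $\norm{N'}\le\mu-h$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the exponents in $\Xi^{O(1)}$ depend on the failure probability but not on $C$.

(i) We first show that $\norm{N'}\le\mu-2h$. Let $K=K_h^+$ be the operator before deflation. An eigenvalue $\vartheta$ of $N$ corresponds to the eigenvalue $h/(h+\mu-\vartheta)$ of $K$. Let $V_1$ hold orthonormal eigenvectors of $N$ for the eigenvalues $\vartheta>|\lambda_{k+1}|$. It has $k'\le k$ columns. Write $KV_1=V_1K_1$ with $K_1$ diagonal. All other eigenvalues of $K$ are at most $1/6$.

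Let $x$ be a unit vector orthogonal to the new $W$. If $k'=0$, then $x^\top Ax\le\mu-5h$. Otherwise let $K^q\Pi G+Z$ be the computed block. For a matrix $G$, write $\norm G_F$ for the Frobenius norm of $B^{1/2}G$. With high probability,
\[
\norm Z_F\le q\,6^{-q}\,\Xi^{O(1)}\norm G_F,\qquad \sigma_{k'}(V_1^\top BG)\ge\Xi^{-O(1)}\norm G_F ,
\]
where $\sigma_{k'}$ is the $k'$-th Euclidean singular value.

The first bound follows from \eqref{eq:power} and Markov's inequality. For the second, note that $V_1^\top B^2V_1\succeq\lambda_{\min}(B)I$ and that $(V_1^\top B^2V_1)^{-1/2}V_1^\top BG$ is a standard Gaussian $k'\times k$ matrix. Its least singular value is at least $k^{-1/2}$ times the least distance from a row to the span of the other rows. Each such distance stochastically dominates $|\mathcal N(0,1)|$. Finally, $\E\norm G_F^2\le dk\lambda_{\max}(B)$ and $\kappa(B)\le\Xi$.

Write $x=V_1c+x_2$ with $x_2\perp V_1$. Since $x$ is orthogonal to the computed block,
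\[
c^\top K_1^q\,V_1^\top BG=-(K^qx_2)^\top BG-x^\top BZ .
\]
Therefore $\norm{K_1^qc}_2\le q\,6^{-q}\,\Xi^{O(1)}$, simultaneously for all such $x$. Let $x_3$ be the component of $x$ on the eigenvalues $\vartheta>\mu-3h$ of $N$. These eigenvalues belong to $V_1$, and the corresponding eigenvalues of $K$ exceed $1/4$. So $\norm{x_3}\le q(2/3)^q\,\Xi^{O(1)}\le1/2$ for large $C$. Consequently
\[
x^\top Ax\le\mu-3h+3h\norm{x_3}^2\le\mu-2h .
\]
The same argument with $K_h^-$ bounds $-x^\top Ax$. Hence $\norm{N'}\le\mu-2h$.

Both operators used in the test now have norm at most $1/3$. By \eqref{eq:power} and Markov's inequality, with high probability
$\norm{y_\pm}\le(3^{-q}+q6^{-q}\Xi^{O(1)})\norm g\le(2/5)^q\norm g$. As $\mu\ge h$, the test passes.

(ii) Suppose $\mu\ge h$ and $\norm{N'}>\mu-h$. Then one of the two operators in the test has a unit eigenvector $x$ with eigenvalue above $1/2$. The variable $\ip xg$ is Gaussian with variance at least $\lambda_{\min}(B)$. So $|\ip xg|\ge\Xi^{-O(1)}\norm g$ with high probability. For the corresponding sign, again with high probability,
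\[
\norm{y_\pm}\ge\big(2^{-q}\,\Xi^{-O(1)}-q\,6^{-q}\,\Xi^{O(1)}\big)\norm g>(2/5)^q\norm g,
\]
and the test fails.
\end{proof}

\subsection{Top-k Setting}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first analyze the while loop, assuming that the high probability events of Theorem~\ref{thm:solver} and Lemmas~\ref{lem:refine} and~\ref{lem:deflate} all occur. We show that \eqref{eq:adm} is preserved. It holds initially, when $\mu=h=\Lambda$. Enlarging $W$ cannot increase $\norm N$, so the Deflate step preserves it.

Whenever the body of the loop is entered,
\begin{equation}\label{eq:enter}
|\lambda_k|<\mu+h .
\end{equation}
Indeed, otherwise Lemma~\ref{lem:refine} would give $\tilde\lambda\ge|\lambda_k|-h/2\ge\mu+h/2$. There are now two cases.
\begin{itemize}
\item The test passes. Then $\mu'=\mu-h\ge\norm{N'}$ by Lemma~\ref{lem:deflate}(ii), and $\mu'>|\lambda_k|-2h$ by \eqref{eq:enter}. The upper bounds on $\mu$ continue to hold.
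\item The test fails. Then $h'=h/2$, and Lemma~\ref{lem:deflate}(i) gives $\mu<|\lambda_{k+1}|+10h'$. Also $\mu>|\lambda_k|-2h'$ by \eqref{eq:enter}.
\end{itemize}

So \eqref{eq:adm} always holds. It forces $h\ge\Delta/12$, and so $h$ takes $O(\log\Xi)$ values. While $h$ is fixed, $\mu$ falls in steps of $h$ inside an interval of length at most $12h$. The loop therefore ends after $O(\log\Xi)$ iterations. Each adds at most $2k$ columns to $W$, so every triple is admissible. We have used $O(\log\Xi)$ high probability events, including the last preprocessing. For suitable constants, the chance that any of them fails is at most $\zeta/2$.

On exit, $|\lambda_k|\ge\tilde\lambda\ge\mu+h/2$, and the triple no longer changes. By Lemma~\ref{lem:refine}, each remaining call to Refine at least halves $\E\err(U)$. At the end $\E\err(U)\le\zeta\epsilon/2$. By Markov's inequality, $\err(U)\le\epsilon$ with probability at least $1-\zeta/2$. Then $U$ has $k$ orthonormal columns and $\sin\theta(U,V)\le\epsilon$.

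Each iteration of either loop takes time $\Ot(k\Cost)$, and there are $O(\log\Xi+\log\frac1\epsilon)$ iterations in total.
\end{proof}

\subsection{CCA Setting}

We use two known results. Let $Z\in\R^{n\times d}$ have full column rank and at most $s$ nonzeros per row. Put $S=Z^\top Z$ and $\bar\kappa(S)=\tr(S)/\lambda_{\min}(S)$.
\begin{enumerate}
\item[(F1)] With high probability, one can find a matrix $\tilde Z$ made of $\Ot(d)$ rescaled rows of $Z$ such that $S/2\preceq\tilde Z^\top\tilde Z\preceq2S$. This can be done in time $\Ot(\nnz(Z)+d^\omega)$ \citep{cohen}. It can also be done in time $\Ot((n+\sqrt{d\bar\kappa(S)})s)$, by the regression, score estimation and sampling results of \citet[Sections 3 and 4]{agarwal}.
\item[(F2)] Given $f$, one can find $x$ with $\E\norm{x-S^{-1}f}_S^2\le\frac12\norm{S^{-1}f}_S^2$ in time $O(\nnz(Z)\sqrt{\kappa(S)})$ by accelerated gradient descent. Accelerated variance reduction with importance sampling does so in time $\Ot(d(n+\sqrt{n\bar\kappa(S)}))$ \citep{frostig,kat}.
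\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:cca}]
\emph{Running time.} Rescale $X$ and $Y$ so that $\tr S_{xx}=\tr S_{yy}$. This changes neither the canonical subspaces nor the angles, and it ensures $\kappa(B)\le d\kappa$.

For the top-$2k$ problem the relative gap is $\rho$, and $\chi=1+1/\sigma_k\le2/\sigma_k$. With $z=2ns$, inequality \eqref{eq:worst} gives $z\sqrt{\eta_*/\rho}=O(sn_*)$. Theorem~\ref{thm:main} then bounds the time by
\[
\Ot\Big(k\big(sn_*+(\T+dk)/\sqrt\rho\big)\log\frac1\epsilon\Big).
\]
Build a block diagonal $P$ by applying (F1) to each view, and solve with each block separately.

For (a) and (b), use the second construction in (F1). By (F2) applied to the sampled rows, $\T=\Ot(ds\sqrt\kappa)$ or $\T=\Ot(d\sqrt{d\bar\kappa})$, respectively. Since $d/2\le\bar\kappa\le d\kappa$, the stated bounds absorb the construction time, and (b) also absorbs the term $dk$.

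For (c), use the first construction and invert $P$ once, so that $\T=O(d^2)$. This term is absorbed because $n_*\ge d/\sqrt\rho$. In all three cases the final extraction takes time $O(nsk+dk^2)$.

\emph{Accuracy.} In this paragraph all matrix norms are Euclidean. The top-$2k$ eigenspace is spanned by the vectors $(\phi_j,0)$ and $(0,\psi_j)$ with $j\le k$. The projectors $B^{1/2}UU^\top B^{1/2}$ and $B^{1/2}VV^\top B^{1/2}$ differ by $\sin\theta(U,V)\le\epsilon/2$ in norm. The same bound holds for their upper left blocks,
\[
R=S_{xx}^{1/2}U_xU_x^\top S_{xx}^{1/2}\qquad\text{and}\qquad R_0=S_{xx}^{1/2}\Phi\Phi^\top S_{xx}^{1/2}.
\]
Here $R_0$ is a projector of rank $k$. The columns of $Z_x=S_{xx}^{1/2}W_x$ are orthonormal eigenvectors of $R$ for its top $k$ eigenvalues $\Theta$. By Weyl's inequality, $\Theta\succeq(1-\epsilon/2)I$. Since $(I-R_0)Z_x\Theta=(I-R_0)(R-R_0)Z_x$, we obtain
\[
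\sin\theta(W_x,\Phi)=\norm{(I-R_0)Z_x}_2\le\frac{\epsilon/2}{1-\epsilon/2}\le\epsilon .
\]
The lower right blocks give the same bound for $W_y$.
\end{proof}

\end{document}
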